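# Min–Max Optimality of Steady-State Operation and of Economic MPC without Terminal Conditions under Small Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when steady-state operation is worst-case optimal among all causal controllers, and whether economic Model Predictive Control (MPC) then attains the optimum. We consider smooth constrained systems with disturbances in a sufficiently small polytope. The nominal problem is assumed to be strictly dissipative with a quadratic margin and to have a nondegenerate, stabilizable optimal steady state, at which constraints may be active. The answer is governed by a number $\sigma$ defined from the linearization. If $\sigma<0$, the optimal worst-case average cost from nearby states is exactly the best steady-state cost under the worst constant disturbance. If $\sigma>0$ and the dynamics and constraints are affine, it is strictly larger. For $\sigma<0$, and under an additional regularity and reachability condition, an MPC scheme that predicts a single trajectory, with neither a tube nor terminal conditions, is practically stable and min–max optimal up to $O(1/N)$ in the horizon $N$. The same holds for feedback min–max MPC.

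## 1. Introduction

Without disturbances, economic MPC has a tight theory. Dissipativity implies that no controller beats the best steady state on average (Angeli et al., 2012). Under strict dissipativity and controllability, MPC without terminal conditions reaches this cost up to an error that vanishes with the horizon (Grüne, 2013; Grüne and Stieler, 2014).

For bounded disturbances, the theory has mainly been developed for tubes (Bayer et al., 2014, 2016, 2018; Dong and Angeli, 2018; Villanueva et al., 2020). Schwenkel et al. (2019), the starting point of this work, showed that a tube scheme without terminal conditions performs nearly as well as the robust optimal steady state (ROSS). Klöppelt et al. (2021) added transient bounds. However, the ROSS depends on the chosen tube, and its worst-case version charges the most expensive point of the tube at every step. These results therefore do not identify the best guarantee that a controller can give for the real system. Computable lower bounds exist for linear systems (Summers and Goulart, 2013), and near-optimality is known for expected costs under stochastic turnpike assumptions (Schießl et al., 2024). We know of no worst-case counterpart of the nominal theory that starts from nominal dissipativity.

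The main contribution of this paper is such a counterpart, for small polytopic disturbances and a nondegenerate, stabilizable, strictly dissipative nominal problem. Theorem 1 gives a sign test on the linearization. When the test is passed, the min–max problem over all causal controllers has exactly the value of a static max–min problem. For affine dynamics and constraints, the test is also necessary, apart from its borderline case. Under an additional regularity and reachability condition, Theorem 2 shows that single-trajectory MPC without terminal conditions attains this value up to $O(1/N)$. An example shows that the ROSS bound can miss the optimum at first order in the disturbance size, for every choice of tube.

The mechanism is the gradient of the storage function, which puts a price on the state. This gradient obstructs the stability analysis of Schwenkel et al. (2019), who require the storage function to be maximal at the steady state. Here it is what makes the problem solvable. A disturbance that leaves its most expensive vertex lowers the cost at first order. The transient it excites raises the cost only at higher order, unless active constraints have to be released.

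Pricing the back-off from active constraints by Lagrange multipliers is a classical approximation in process control (Narraway and Perkins, 1993). Turnpike theorems for games were obtained in other settings by Zaslavski (1999) and Kolokoltsov and Yang (2012).

*Notations.* The Euclidean norm is $|\cdot|$, and $\operatorname{vert}\mathbb W$ is the vertex set of a polytope $\mathbb W$. State-input pairs are written $y=(x,u)$ and $\zeta=(\xi,\nu)$, with matching decorations. The letter $K$ denotes positive constants that may change from line to line. They never depend on the disturbance size $\varepsilon$, the horizon, the scenario set, the initial state, the disturbances, or time. The threshold implicit in "for small $\varepsilon$" is uniform in the same sense.

## 2. Problem Setup

Consider the system
$$x(t+1)=f(x(t),u(t),w(t)),\qquad x(0)=x_0,\qquad w(t)\in\varepsilon\mathbb W, \tag{1}$$
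with stage cost $L(x,u)$ and constraints
$$y(t)\in\mathbb X\times\mathbb U,\qquad g\big(y(t),w(t),\dots,w(t+d-1)\big)\le0, \tag{2}$$
where $g$ has finitely many components. Input and mixed constraints are components that do not depend on the disturbances. A state constraint of relative degree $k\le d$ is imposed on $x(t+k)$. All assumptions refer to this form of the constraints.

**Assumption 1.** The functions $f,g,L$ are twice continuously differentiable, $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact, and $\mathbb W\subset\mathbb R^q$ is a polytope with $0\in\operatorname{int}\mathbb W$.

A *controller* chooses $u(t)$ as an arbitrary function of $x_0,w(0),\dots,w(t-1)$. It satisfies (2) for all disturbance sequences exactly when it keeps $y(t)$ in
$$\mathbb Z_\varepsilon=\{y\in\mathbb X\times\mathbb U: G^\varepsilon(y)\le0\},\qquad G_i^\varepsilon(y)=\max_{\omega\in\mathbb W^d}g_i(y,\varepsilon\omega). \tag{3}$$
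We then call it *admissible*. Note that $\mathbb Z_\varepsilon\subseteq\mathbb Z_0$. The best possible guarantee is
$$\mathcal J_\varepsilon^\star(x_0)=\inf_{\text{admissible controllers}}\ \sup_{w(\cdot)}\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}L(y(t)). \tag{4}$$
We compare it with the static quantities
$$\ell_\varepsilon(w)=\min\{L(y):y\in\mathbb Z_\varepsilon,\ x=f(y,w)\},\qquad \bar\ell_\varepsilon=\sup_{w\in\varepsilon\mathbb W}\ell_\varepsilon(w). \tag{5}$$

**Definition 1.** Steady-state operation is *min–max optimal* at $x_0$ if $\mathcal J^\star_\varepsilon(x_0)=\bar\ell_\varepsilon$.

The next three assumptions concern only the undisturbed system.

**Assumption 2.** There are $y_s\in\mathbb Z_0\cap\operatorname{int}(\mathbb X\times\mathbb U)$ with $x_s=f(y_s,0)$, a function $\lambda\in C^2(\mathbb R^n)$, and $c>0$ such that
$$L(y)-L(y_s)+\lambda(x)-\lambda(f(y,0))\ge c|y-y_s|^2\qquad\forall y\in\mathbb Z_0. \tag{6}$$

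Let $I=\{i:g_i(y_s,0)=0\}$, which may be empty. Denote the Jacobians at $(y_s,0)$ by
$$F=[A\ \ B]=\partial_yf,\qquad E=\partial_wf,\qquad \Gamma=\partial_yg_I.$$

**Assumption 3.** The rows of $[A-\mathrm{Id}\ \ B]$ and $\Gamma$ together are linearly independent. The Lagrange multipliers $(p,\mu)$ of the nominal steady-state problem, determined by
$$\nabla L(y_s)^\top\zeta=p^\top(\xi-F\zeta)-\mu^\top\Gamma\zeta\qquad\forall\zeta, \tag{7}$$
satisfy $\mu_i>0$ for all $i\in I$.

Let $\mathcal T(\xi)$ be the set of sequences $\zeta_k=(\xi_k,\nu_k)$ with
$$\xi_0=\xi,\qquad \xi_{k+1}=F\zeta_k,\qquad\Gamma\zeta_k\le0,\qquad\sum_{k\ge0}|\zeta_k|<\infty. \tag{8}$$

**Assumption 4.** The set $\mathcal T(\xi)$ is nonempty for every $\xi$, and there is $\bar\zeta=(0,\bar\nu)$ with $\Gamma\bar\zeta<0$.

For $I=\emptyset$, this is stabilizability of $(A,B)$. We define the *marginal cost* of a state displacement by
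$$h(\xi)=\inf_{\mathcal T(\xi)}\sum_{k\ge0}\nabla L(y_s)^\top\zeta_k=p^\top\xi+R(\xi),\qquad R(\xi)=\inf_{\mathcal T(\xi)}\sum_{k\ge0}(-\mu^\top\Gamma\zeta_k)\ge0. \tag{9}$$
The second equality follows from (7). Both $h$ and $R$ are finite and sublinear, hence Lipschitz continuous. The announced test is the sign of
$$\sigma=\min_{\bar\omega\in\operatorname{vert}\mathbb W}\ \max_{\omega\in\operatorname{vert}\mathbb W\setminus\{\bar\omega\}}h\big(E(\omega-\bar\omega)\big). \tag{10}$$
If $\sigma<0$, we let $\omega^\star$ be a minimizing vertex and set $w^\star=\varepsilon\omega^\star$.

**Remark 1.** Suppose the linearization can be stabilized while holding $\Gamma\zeta_k=0$. This covers interior steady states and minimum-phase active constraints. Then $h(\xi)=p^\top\xi$, and $\sigma<0$ holds exactly when $p^\top E\omega$ has a unique maximizer on $\mathbb W$. This fails only if $E^\top p$ lies in one of finitely many hyperplanes. In general, $R$ is the price of releasing the active constraints in order to recover from a displacement.

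For the MPC scheme, choose a compact scenario set $\mathbb S$ with $w^\star\in\mathbb S\subseteq\varepsilon\mathbb W$. The optimal control problem (OCP) is defined by $V_0=0$ and
$$V_N(x)=\min_{u:\,(x,u)\in\mathbb Z_\varepsilon}\Big[L(x,u)+\max_{w\in\mathbb S}V_{N-1}(f(x,u,w))\Big]. \tag{11}$$
At time $t$, the scheme applies any minimizer for $x=x(t)$. The choice $\mathbb S=\varepsilon\mathbb W$ gives feedback min–max MPC, and $\mathbb S=\varepsilon\operatorname{vert}\mathbb W$ gives its scenario-tree form (Scokaert and Mayne, 1998), both without terminal conditions. The choice of main interest is $\mathbb S=\{w^\star\}$, for which (11) is the single-trajectory problem
$$\min\ \sum_{k=0}^{N-1}L(y_k)\quad\text{s.t.}\quad x_0=x,\quad x_{k+1}=f(y_k,w^\star),\quad y_k\in\mathbb Z_\varepsilon. \tag{12}$$
Whatever $\mathbb S$ is, the real disturbance ranges over all of $\varepsilon\mathbb W$.

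## 3. Optimal Steady-State Operation

This section determines when Definition 1 is met. We first show that dissipativity survives a constant disturbance and the tightening (3). This is a variant of the robustness result of Müller et al. (2015). We include a proof because $G^\varepsilon$ need not be smooth.

**Proposition 1.** Let Assumptions 1–3 hold. Then $\nabla\lambda(x_s)=-p$, and there is $c_1>0$ such that the following holds for small $\varepsilon$ and all $w\in\varepsilon\mathbb W$. The problem defining $\ell_\varepsilon(w)$ has a unique minimizer $y_w$, and $G_I^\varepsilon(y_w)=0$. There is a vector $a_w$ such that $\lambda_w(x)=\lambda(x)-\lambda(x_w)+a_w^\top(x-x_w)$ satisfies
$$\tilde L_w(y):=L(y)-\ell_\varepsilon(w)+\lambda_w(x)-\lambda_w(f(y,w))\ge c_1|y-y_w|^2\qquad\forall y\in\mathbb Z_\varepsilon. \tag{13}$$
As $\varepsilon\to0$, we have $y_w\to y_s$ and $a_w\to0$ uniformly in $w$.

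If $g$ is affine, then for each $\vartheta\in(0,1)$ there is a neighborhood of $y_s$ in which, for small $\varepsilon$ and $y\in\mathbb Z_\varepsilon$,
$$\tilde L_w(y)\ge c_1|y-y_w|^2-\vartheta\mu^\top\Gamma(y-y_w). \tag{14}$$

**Proof.** The point $y_s$ minimizes the left side of (6) over $\mathbb Z_0$. Its first-order conditions have the form (7) with $-\nabla\lambda(x_s)$ in place of $p$. Linear independence gives $\nabla\lambda(x_s)=-p$.

*Step 1: The steady state.* Choose $K_0$ with $G_i^\varepsilon\le g_i(\cdot,0)+K_0\varepsilon$ on $\mathbb X\times\mathbb U$. By Assumption 3 and the implicit function theorem, the equations
$$f(y,w)=x,\qquad g_i(y,0)=-K_0\varepsilon\quad(i\in I)$$
have a solution $y=y_s+O(\varepsilon)$. It is feasible in (5), so a minimizer $y_w$ exists and $L(y_w)\le L(y_s)+K\varepsilon$. Since $|x_w-f(y_w,0)|\le K\varepsilon$, inequality (6) yields $|y_w-y_s|^2\le K\varepsilon$.

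*Step 2: The multipliers.* The generalized gradient of $G_i^\varepsilon$ is the convex hull of the gradients of the maximizing functions in (3). Hence the Fritz John rule (Clarke, 1983, Sections 2.8 and 6.1) provides multipliers $\mu_0\ge0$, $p_w$, $\mu_w\ge0$, not all zero, such that $\mu_{w,i}G_i^\varepsilon(y_w)=0$ and
$$\mu_0L(y)+p_w^\top(f(y,w)-x)+\sum_{i\in I}\mu_{w,i}\bar g_i(y)$$
is stationary at $y_w$. Here $\bar g_i$ is a convex combination of functions $g_i(\cdot,\varepsilon\omega)$ that attain the maximum at $y_w$.

We have $\bar g_i\le G_i^\varepsilon$, and $\bar g_i\to g_i(\cdot,0)$ in $C^2$ on compact sets as $\varepsilon\to0$. By linear independence, we can take $\mu_0=1$, and then $(p_w,\mu_w)\to(p,\mu)$. Thus $\mu_{w,i}>0$ and $\bar g_i(y_w)=G_i^\varepsilon(y_w)=0$. Set $a_w=-p_w-\nabla\lambda(x_w)$, which tends to zero.

*Step 3: The dissipation inequality.* For $\kappa\ge0$, the function
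$$\Psi_w=\tilde L_w+\sum_{i\in I}(\mu_{w,i}\bar g_i+\kappa\bar g_i^2)$$
has value and gradient zero at $y_w$. For $\varepsilon=0$, inequality (6) on the manifold $\{g_I(\cdot,0)=0\}$ shows that its Hessian at $y_s$ is positive definite on $\ker\Gamma$. The penalty adds $2\kappa\Gamma^\top\Gamma$ to this Hessian, so we can fix $\kappa$ that makes it positive definite.

By $C^2$ convergence, there are $c'>0$ and a fixed ball around $y_s$ on which $\Psi_w(y)\ge c'|y-y_w|^2$ for small $\varepsilon$. Since $\bar g_i\le0$ on $\mathbb Z_\varepsilon$, the points of $\mathbb Z_\varepsilon$ in this ball satisfy
$$\tilde L_w(y)\ge c'|y-y_w|^2+\sum_{i\in I}\big(\mu_{w,i}-\kappa|\bar g_i(y)|\big)|\bar g_i(y)|.$$
After shrinking the ball and $\varepsilon$, each bracket is at least $\vartheta\mu_i$. This gives (13) near $y_s$. It also gives (14), because $\bar g_I(y)=\Gamma(y-y_w)$ for affine $g$.

Outside the ball obtained for $\vartheta=1/2$, the function $\tilde L_w$ converges uniformly to the left side of (6), which is bounded away from zero there. Decreasing $c'$ to a suitable $c_1$ proves (13). Uniqueness of $y_w$ follows from (13). ∎

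Next, we bound the extra cost of following a given trajectory from a displaced state. The bound is sensitive to the direction of the displacement and can be negative. For $\eta>0$, let
$$\varphi(\xi)=\inf_{\mathcal T(\xi)}\sum_{k\ge0}\big(\nabla L(y_s)^\top\zeta_k+3\eta|\zeta_k|\big),\qquad\psi(\xi)=\varphi(\xi)-p^\top\xi. \tag{15}$$
Both functions are sublinear and Lipschitz continuous, and $3\eta|\xi|\le\psi(\xi)\le K|\xi|$ by (7). Moreover, $\varphi$ decreases pointwise to $h$ as $\eta\to0$.

**Proposition 2.** Let Assumptions 1–4 hold, let $\sigma<0$, and fix a sufficiently small $\eta>0$. There are $\rho,\gamma>0$ and $\theta\in(0,1)$ with the following property. Let $0\le\varepsilon\le\rho$, let $y\in\mathbb Z_\varepsilon$ with $|y-y_s|\le\rho$, and let $|\xi|\le\rho$. Then there is $\hat y=(x+\xi,\hat u)\in\mathbb Z_\varepsilon$ with $|\hat y-y|\le K|\xi|$ such that, for all $w\in\varepsilon\mathbb W$ and $\xi^+=f(\hat y,w)-f(y,w)$,
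$$L(\hat y)-L(y)+\varphi(\xi^+)\le\varphi(\xi)-\eta|\xi|, \tag{16}$$
$$\psi(\xi^+)\le\theta\psi(\xi), \tag{17}$$
$$\varphi\big(f(y,w)-f(y,w^\star)\big)\le-\gamma|w-w^\star|. \tag{18}$$

**Proof.** For $\xi=0$, take $\hat y=y$. Otherwise, choose a sequence that attains the infimum in (15) up to $\eta|\xi|$. Its first element $\zeta$ satisfies $\Gamma\zeta\le0$ and
$$\nabla L(y_s)^\top\zeta+\varphi(F\zeta)+2\eta|\zeta|\le\varphi(\xi).$$
By (7), this implies $\psi(F\zeta)+2\eta|\zeta|\le\psi(\xi)$, and hence $|\zeta|\le K|\xi|$.

Set $\hat y=y+\zeta+\tau|\xi|\bar\zeta$ with $\tau\in(0,1]$. The increments of $L$, $f$ and $g_I$ between $y$ and $\hat y$ equal their linearizations at $(y_s,0)$ up to $o(1)|\xi|$. Here $o(1)\to0$ as $\rho\to0$, uniformly in the disturbances. Therefore the last two inequalities remain true for the actual increments, up to an error $(K\tau+o(1))|\xi|$.

Choose first $\tau$ and then $\rho$ so small that this error is at most $\eta|\xi|$. We obtain (16) and $\psi(\xi^+)\le\psi(\xi)-\eta|\xi|$, which gives (17). The increment of $g_I$ is at most $(\tau\Gamma\bar\zeta+o(1))|\xi|\le0$. The other constraints are inactive for small $\rho$, so $\hat y\in\mathbb Z_\varepsilon$.

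Since $\sigma<0$, for small $\eta$ there is $\gamma>0$ with
$$\varphi(E(\omega-\omega^\star))\le-2\gamma|\omega-\omega^\star|$$
at all vertices $\omega$. By convexity of $\varphi(E\,\cdot)+2\gamma|\cdot|$, this holds on all of $\mathbb W$. Now (18) follows from $f(y,w)-f(y,w^\star)=E(w-w^\star)+o(1)|w-w^\star|$. ∎

If $\sigma<0$, we abbreviate $y^\star=y_{w^\star}$ and $\lambda^\star=\lambda_{w^\star}$.

**Theorem 1.** Let Assumptions 1–4 hold. For small $\varepsilon>0$, we have $\mathcal J_\varepsilon^\star\ge\bar\ell_\varepsilon$ on $\mathbb X$, and the following statements hold.

(i) If $\sigma<0$, there is a ball $\mathbb B$ around $x_s$, independent of $\varepsilon$, such that for all $x_0\in\mathbb B$
$$\mathcal J_\varepsilon^\star(x_0)=\max_{w\in\varepsilon\mathbb W}\ \min_{y\in\mathbb Z_\varepsilon,\ x=f(y,w)}L(y)=L(y^\star).$$

(ii) If $\sigma>0$ and $f,g$ are affine, there is $c_2>0$, independent of $\varepsilon$, such that for all $x_0\in\mathbb X$
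$$\mathcal J_\varepsilon^\star(x_0)\ge\bar\ell_\varepsilon+c_2\varepsilon^2.$$

**Proof.** Summing (13) shows that every admissible controller has average cost at least $\ell_\varepsilon(w)$ under the constant disturbance $w$. Hence $\mathcal J^\star_\varepsilon\ge\bar\ell_\varepsilon$.

*(i)* At the state $x=x^\star+e$, apply the input given by Proposition 2 for the base point $y^\star$ and the displacement $e$. Call the resulting pair $y$. The next displacement is
$$e^+=\big[f(y,w^\star)-f(y^\star,w^\star)\big]+\big[f(y,w)-f(y,w^\star)\big].$$
For $|e|$ below a fixed threshold, subadditivity and (16)–(18) give
$$\psi(e^+)\le\theta\psi(e)+K\varepsilon, \tag{19}$$
$$L(y)-L(y^\star)+\varphi(e^+)\le\varphi(e). \tag{20}$$
Fix a small $s>0$. For small $\varepsilon$, the set $\{x:\psi(x-x^\star)\le s\}$ is robustly invariant by (19), and it contains a fixed ball $\mathbb B$ around $x_s$. Summing (20) yields $\mathcal J_\varepsilon^\star(x_0)\le L(y^\star)\le\bar\ell_\varepsilon$ on $\mathbb B$.

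*(ii)* We first show that $\max_{\omega\in\mathbb W}h(E(\omega-\bar\omega))>0$ for every $\bar\omega\in\mathbb W$. Suppose this fails at $\bar\omega$, and let $\hat\omega$ be a vertex of the smallest face containing $\bar\omega$. Then $\bar\omega+t(\bar\omega-\hat\omega)\in\mathbb W$ for small $t>0$, so $h(E(\bar\omega-\hat\omega))\le0$. Subadditivity gives $h(E(\omega-\hat\omega))\le0$ for all $\omega\in\mathbb W$, contradicting $\sigma>0$. By continuity, the maximum is at least some $4\alpha>0$ for all $\bar\omega$.

Let $\bar R$ be the maximum of $R(E(\omega-\bar\omega))$ over $\omega,\bar\omega\in\mathbb W$. Choose $\vartheta\in(0,1)$ with $(1-\vartheta)\bar R\le\alpha$. Fix $\bar w=\varepsilon\bar\omega$, and choose $\omega$ such that $\delta=E(\omega-\bar\omega)$ satisfies $h(\delta)\ge4\alpha$.

Take any admissible controller and write $\zeta=y-y_{\bar w}$. Let the disturbance be $\varepsilon\omega$ whenever $|\zeta|\le\tau\varepsilon$, and $\bar w$ otherwise. The constant $\tau>0$ is fixed below. Define
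$$R_\varepsilon=\min\{R,\varepsilon\bar R\},\qquad Q(x)=-\lambda_{\bar w}(x)+\vartheta R_\varepsilon(x-x_{\bar w}).$$
We bound
$$D=L(y)-\ell_\varepsilon(\bar w)+Q(x^+)-Q(x)$$
from below at every step.

If $|\zeta|>\tau\varepsilon$, then
$$D=\tilde L_{\bar w}(y)+\vartheta\big(R_\varepsilon(F\zeta)-R_\varepsilon(\xi)\big).$$
Admissibility gives $\Gamma\zeta=G_I^\varepsilon(y)\le0$, so (9) implies $R_\varepsilon(\xi)\le-\mu^\top\Gamma\zeta+R_\varepsilon(F\zeta)$. In the neighborhood where (14) holds, it follows that $D\ge c_1\tau^2\varepsilon^2$. Outside it, $\tilde L_{\bar w}$ is bounded away from zero and $0\le R_\varepsilon\le\varepsilon\bar R$. The same bound therefore holds there for small $\varepsilon$.

If $|\zeta|\le\tau\varepsilon$, then $x^+=x_{\bar w}+F\zeta+\varepsilon\delta$. We use $\tilde L_{\bar w}\ge0$, the Lipschitz continuity of $R$, and $\nabla\lambda_{\bar w}=-p+o(1)$ within distance $O(\varepsilon)$ of $x_{\bar w}$. This gives
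$$D\ge\varepsilon\big(p^\top\delta+\vartheta R(\delta)-K\tau-o(1)\big)\ge\varepsilon\big(3\alpha-K\tau-o(1)\big),$$
where $K$ depends only on $R$ and $F$. Fix $\tau$ with $K\tau\le\alpha$. Then $D\ge\alpha\varepsilon$ for small $\varepsilon$.

Thus, for small $\varepsilon$, we have $D\ge c_2\varepsilon^2$ at every step, with $c_2=c_1\tau^2$. Since $Q$ is bounded on $\mathbb X$, the average cost is at least $\ell_\varepsilon(\bar w)+c_2\varepsilon^2$. All estimates are uniform in $\bar w$, so we can take the supremum. ∎

The identity in (i) has no remainder term. It holds on a whole interval of disturbance sizes.

## 4. Closed-Loop Performance and Practical Stability

The feedback in the proof of Theorem 1 is local and is built from $\varphi$. We now show that the MPC scheme reaches the same performance from every initial state in $\mathbb X$. As the OCP has no terminal constraint, we require the constraints to be regular and control invariant.

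**Assumption 5.** For every $y\in\mathbb Z_0$, we have $u\in\operatorname{int}\mathbb U$ and $f(y,0)\in\operatorname{int}\mathbb X$, and there is $\nu$ with $\partial_ug_i(y,0)\nu<0$ for all $i$ with $g_i(y,0)=0$. From every $x\in\mathbb X$, there is an undisturbed trajectory in $\mathbb Z_0$ whose state converges to $x_s$.

Thus $\mathbb X\times\mathbb U$ only delimits the operating region, and the actual bounds are components of $g$.

**Remark 2.** In the setting of Theorem 1(i), Assumption 5 can always be enforced by shrinking the operating region. Approximate $\psi$ by a convex gauge $\hat\psi$ that is $C^2$ away from zero, so closely that (17) holds for $\hat\psi$ with a factor $\theta_1<1$. Choose $\theta_2\in(\theta_1,1)$ and a large $K_1$. Replace $\mathbb X$ by $\{\hat\psi(x-x_s)\le s\}$, and add the constraints
$$\hat\psi(f(y,w)-x_s)^3\le(\theta_2s)^3,\qquad |u-u_s|^2\le(K_1s)^2.$$
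In the variable $(y-y_s)/s$, these constraints and $g_I$, normalized and taken at $w=0$, converge in $C^1$ to convex constraints as $s\to0$. By the proof of Proposition 2, the limit constraints have a strictly feasible input at every state. Hence the first part of Assumption 5 holds for small $s$. The second part follows from (17) with $\varepsilon=0$. The added constraints are inactive at $y_s$, so they change neither $\sigma$ nor, for small $\varepsilon$, the value $\bar\ell_\varepsilon$.

Throughout this section, Assumptions 1–5 hold, $\sigma<0$, and $\varepsilon$ is small. In the lemmas and proofs we subtract a constant from $L$ so that $L(y^\star)=0$. This does not affect the minimizers in (11).

**Lemma 1.** There is $\rho_0>0$ such that, for $y\in\mathbb Z_0$ and $\hat x\in\mathbb X$ with $|\hat x-x|\le\rho_0$, there is $\hat y=(\hat x,\hat u)\in\mathbb Z_\varepsilon$ with
$$|\hat y-y|\le K(|\hat x-x|+\varepsilon).$$
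If $y\in\mathbb Z_\varepsilon$, the term $\varepsilon$ can be dropped. Moreover, $f(\mathbb Z_\varepsilon,\varepsilon\mathbb W)\subseteq\mathbb X$.

**Proof.** By compactness, there are $\alpha,r>0$ such that each $y\in\mathbb Z_0$ has a unit vector $\nu$ with the following property. For each $i$, either $g_i\le-\alpha$ or $\partial_ug_i\,\nu\le-\alpha$ holds throughout the ball of radius $r$ around $(y,0)$.

Replacing $x$ by $\hat x$ and allowing disturbances violates the constraints by at most $K(|\hat x-x|+\varepsilon)$. If $y\in\mathbb Z_\varepsilon$, the violation is at most $K|\hat x-x|$. Moving $u$ along $\nu$ by this amount divided by $\alpha$ removes the violation. The inclusions $\hat u\in\mathbb U$ and $f(\mathbb Z_\varepsilon,\varepsilon\mathbb W)\subseteq\mathbb X$ follow from compactness and the interiority in Assumption 5. ∎

Every $x\in\mathbb X$ therefore has a feasible input. By induction, $V_N$ is finite and continuous on $\mathbb X$, and the minimum in (11) is attained.

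An *$N$-plan* is a trajectory with disturbances $w_k\in\mathbb S$ in which each $u_k$ is a minimizer for $V_{N-k}(x_k)$. It satisfies
$$L(y_k)+V_{N-k-1}(x_{k+1})\le V_{N-k}(x_k). \tag{21}$$
Conversely, let a controller keep $y_k\in\mathbb Z_\varepsilon$ before a time $j\le N$, which may depend causally on the disturbances. Choosing a maximizing disturbance at each step of (11) gives
$$V_N(x_0)\le\sup_{w_k\in\mathbb S}\Big[\sum_{k<j}L(y_k)+V_{N-j}(x_j)\Big]. \tag{22}$$
Finally, (13) implies, for $y\in\mathbb Z_\varepsilon$ and $w\in\varepsilon\mathbb W$,
$$L(y)\ge c_1|y-y^\star|^2+\lambda^\star(f(y,w))-\lambda^\star(x)-K|w-w^\star|. \tag{23}$$

With active constraints, the system need not be locally controllable, so trajectories cannot be joined exactly as in Schwenkel et al. (2019). We let one trajectory follow another asymptotically instead.

**Lemma 2.** For all $N$ and $x,\hat x\in\mathbb X$, we have $|V_N(x)|\le K$ and $|V_N(\hat x)-V_N(x)|\le K|\hat x-x|$.

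**Proof.** Summing (21) and (23) along a plan with $w_k\equiv w^\star$ gives $V_N\ge-K$.

From each $\bar x\in\mathbb X$, some undisturbed trajectory enters $\operatorname{int}\mathbb B$ in finite time. By Lemma 1, it can be followed into $\mathbb B$ from all states near $\bar x$, under all sufficiently small disturbances. A finite cover of $\mathbb X$ makes the entrance time and the bound on $\varepsilon$ uniform. From then on, (20) bounds the accumulated cost. Hence $V_N\le K$ by (22).

It follows from (21) and (23) that every plan satisfies
$$\sum_{k<j}|y_k-y^\star|^2\le K(1+\varepsilon j),\qquad j\le N. \tag{24}$$
The term $\varepsilon j$ is absent if $w_k\equiv w^\star$. As $|y^\star-y_s|\le\rho/2$ for small $\varepsilon$, at most $K(1+\varepsilon j)$ of the first $j$ steps have $|y_k-y_s|>\rho$.

Starting at $\hat x$, follow a plan from $x$ that is driven by the same disturbances. Use Proposition 2 when $|y_k-y_s|\le\rho$, and Lemma 1 otherwise. Write $\xi_k=\hat x_k-x_k$. A step of the first kind multiplies $\psi(\xi_k)$ by at most $\theta$, and a step of the second kind by at most $K$. For small $\varepsilon$, therefore,
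$$|\xi_j|\le K\theta^j(K/\theta)^{K(1+\varepsilon j)}|\xi_0|\le K\theta^{j/2}|\xi_0|.$$
By induction, the construction is valid at all steps if $|\xi_0|$ is below a fixed radius $\rho_1$. The total costs of the two trajectories then differ by at most $K|\xi_0|$. Now (21) and (22) give $V_N(\hat x)\le V_N(x)+K|\hat x-x|$. For $|\hat x-x|>\rho_1$, this inequality follows from boundedness. ∎

The next lemma is the key step. Near the steady state, $w^\star$ is exactly the worst disturbance for $V_N$, even among disturbances that the OCP does not predict.

**Lemma 3.** There are $\rho_2>0$ and $N_1$ such that, for $N\ge N_1$, $y\in\mathbb Z_\varepsilon$ with $|y-y^\star|\le\rho_2$, and $w\in\varepsilon\mathbb W$,
$$V_N(f(y,w))-V_N(f(y,w^\star))\le\varphi\big(f(y,w)-f(y,w^\star)\big)\le-\gamma|w-w^\star|. \tag{25}$$

**Proof.** *Step 1: Optimal inputs near $x^\star$.* Let $v_N=V_N(x^\star)$. Started at $x^\star$, the feedback of Theorem 1(i) keeps $|e|\le K\varepsilon$ by (19). Hence (20), (22) and Lemma 2 give
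$$v_N\le v_{N-j}+K\varepsilon\qquad\text{for all }j\le N.$$

Consider an $N$-plan from $x$ with $w_k\equiv w^\star$ and $N\ge2$. By (24), some $j$ with $1\le j<N$ satisfies $|x_j-x^\star|\le KN^{-1/2}$. Summing (21) and (23) up to $j$ yields
$$c_1|y_0-y^\star|^2\le V_N(x)-V_{N-j}(x_j)+\lambda^\star(x)-\lambda^\star(x_j).$$
Thus every minimizer $u$ for $V_N(x)$ satisfies
$$|(x,u)-y^\star|^2\le K\big(|x-x^\star|+\varepsilon+N^{-1/2}\big). \tag{26}$$

*Step 2: A one-sided estimate.* Fix an integer $M\ge1$. Along every plan, $|x_{k+1}-x^\star|\le K(|y_k-y^\star|+\varepsilon)$. Applying this and (26) $M$ times shows that every $N$-plan from $x$ has $|y_k-y_s|\le\rho$ for $k<M$, provided $|x-x^\star|$, $\varepsilon$ and $1/N$ are small enough.

Follow the plan for $M$ steps from $\hat x=x+\xi_0$ with $|\xi_0|\le\rho_1$, using Proposition 2. Then (16), (17), (21), (22) and Lemma 2 give
$$V_N(\hat x)\le V_N(x)+\varphi(\xi_0)-\eta|\xi_0|+K\theta^M|\xi_0|,$$
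where $K$ does not depend on $M$. Choose $M$ with $K\theta^M\le\eta$. Taking $x=f(y,w^\star)$ and $\hat x=f(y,w)$ proves the first inequality in (25) for small $\rho_2$. The second is (18). ∎

Using the input $u^\star$ at $x^\star$ in (11), we conclude that
$$v_{N+1}\le v_N\qquad\text{for }N\ge N_1. \tag{27}$$
Our Lyapunov candidate is $\Lambda_N=V_N-v_N+\lambda^\star$. It satisfies $|\Lambda_N(x)|\le K|x-x^\star|$. Hence there is a fixed $\alpha>0$ with $c_1|y-y^\star|^2\ge\alpha\Lambda_N(x)^2$ for all $y\in\mathbb Z_\varepsilon$ and all $N$.

**Lemma 4.** There is $N_2$ such that, for $N\ge N_2$, $x\in\mathbb X$, and every minimizer $u$ for $V_N(x)$,
$$c_1|(x,u)-y^\star|^2\le\Lambda_N(x)+K/N, \tag{28}$$
$$V_{N+1}(x)\le V_N(x)+K/N. \tag{29}$$

**Proof.** *Step 1: A turnpike estimate.* Take an $N$-plan that starts with $(x,u)$ and has $w_k\equiv w^\star$. Set $\beta_k=\Lambda_{N-k}(x_k)$ and $M=\lfloor(N-N_1)/3\rfloor$. By (21), (23) and (27),
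$$\beta_k-\beta_{k+1}\ge c_1|y_k-y^\star|^2\ge\alpha\beta_k^2,\qquad k<3M. \tag{30}$$

If $\beta_M>0$, then $1/\beta_{k+1}-1/\beta_k\ge\alpha$ for $k<M$. Hence $\beta_M\le K/M$ in all cases. If $\beta_{2M}<0$, then for $2M\le k<3M$
$$\frac1{|\beta_k|}-\frac1{|\beta_{k+1}|}\ge\frac{\alpha}{1+\alpha|\beta_k|}\ge\frac1K.$$
Hence $\beta_{2M}\ge-K/M$ in all cases.

Summing (30) over $M\le k<2M$ now yields an index $P$ in this range with $|y_P-y^\star|\le K/M\le K/N$. For $k<P$, it follows that
$$c_1|y_k-y^\star|^2\le\beta_0-\beta_P\le\Lambda_N(x)+K/N. \tag{31}$$
The case $k=0$ is (28).

*Step 2: Inequality (29) near $x^\star$.* By (31), there is $\rho_3>0$ such that $|y_k-y^\star|\le\rho_2$ for all $k<P$, whenever $|x-x^\star|\le\rho_3$ and $N$ is large. Lemma 3 then gives
$$V_{N+1-k}(x_k)\le L(y_k)+V_{N-k}(x_{k+1}),\qquad k<P.$$
Summing these inequalities and using (21), we obtain
$$V_{N+1}(x)-V_N(x)\le V_{N+1-P}(x_P)-V_{N-P}(x_P)\le K/N.$$
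The last step uses Lemma 2 and (27).

*Step 3: Arbitrary $x$.* By (24), for small $\varepsilon$ every plan reaches $|x_j-x^\star|\le\rho_3$ at a first time $j\le j_0$, where $j_0$ is a constant. Apply (22) for the horizon $N+1$, with the inputs of an $N$-plan and this time $j$. Step 2 and (21) give $V_{N+1}(x)\le V_N(x)+K/(N-j_0)$. ∎

We can now state the closed-loop result, in terms of the original stage cost.

**Theorem 2.** Let Assumptions 1–5 hold and let $\sigma<0$. There are $\varepsilon_0,K,\gamma>0$ and $N_0$ such that the following holds for all $\varepsilon\in(0,\varepsilon_0]$, $N\ge N_0$, compact $\mathbb S$ with $w^\star\in\mathbb S\subseteq\varepsilon\mathbb W$, and $x_0\in\mathbb X$.

The MPC scheme is recursively feasible and admissible, and $\mathcal J_\varepsilon^\star(x_0)=\bar\ell_\varepsilon$. For every disturbance sequence in $\varepsilon\mathbb W$ and all $T\ge1$,
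$$\frac1T\sum_{t=0}^{T-1}L(y(t))\le\mathcal J^\star_\varepsilon(x_0)+\frac KN+\frac KT-\frac\gamma T\sum_{t=0}^{T-1}|w(t)-w^\star|. \tag{32}$$
Moreover, with $\Delta=\sup_t|w(t)-w^\star|+1/N$, for all $t\ge0$,
$$|y(t)-y^\star|^2\le K\min\Big\{|x_0-x^\star|,\frac1{t+1}\Big\}+K\sqrt\Delta. \tag{33}$$

**Proof.** Feasibility and admissibility follow from Lemma 1. Since $w^\star\in\mathbb S$, equation (11) and inequality (29) give
$$L(y(t))+V_N\big(f(y(t),w^\star)\big)\le V_N(x(t))+K/N. \tag{34}$$

Let $\beta(t)=\Lambda_N(x(t))$. From (34), (23) and Lemma 2, there is a constant $K_2$ with
$$\beta(t+1)\le\beta(t)-\alpha\beta(t)^2+K_2\Delta.$$
Put $s=(2K_2\Delta/\alpha)^{1/2}$. If $\beta(t)\ge s$, then $\beta(t+1)\le\beta(t)-\alpha\beta(t)^2/2$. If $\beta(t)\le s$, then $\beta(t+1)\le s+K_2\Delta$. Thus the set $\{\beta\le s+K_2\Delta\}$ is invariant. As long as it has not been entered, $1/\beta(t)$ grows by at least $\alpha/2$ per step. Together with $\beta(0)\le K|x_0-x^\star|$ and (28), this proves (33).

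We have $\Delta\le K\varepsilon+1/N$. For small $\varepsilon_0$ and large $N_0$, (33) therefore gives a constant $T_0$ with $|y(t)-y^\star|\le\rho_2$ for all $t\ge T_0$. For these times, Lemma 3 and (34) yield
$$L(y(t))+V_N(x(t+1))\le V_N(x(t))+K/N-\gamma|w(t)-w^\star|.$$
Sum this inequality, use $|V_N|\le K$, and absorb the first $T_0$ steps into $K$. Undoing the normalization of $L$, we obtain (32) with $L(y^\star)=\bar\ell_\varepsilon$ in place of $\mathcal J_\varepsilon^\star(x_0)$.

Letting $T\to\infty$ and then $N\to\infty$ shows $\mathcal J_\varepsilon^\star(x_0)\le\bar\ell_\varepsilon$. Theorem 1 gives the reverse inequality. ∎

Predicting with the worst disturbance might be expected to cost performance when the real disturbance is benign. In the situation of Remark 1, there is no such loss at first order.

**Corollary 1.** In the setting of Theorem 2, suppose $h(\xi)=p^\top\xi$. For every $\delta>0$, there are $\varepsilon_0,N_0,K$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $N\ge N_0$. For every disturbance sequence, and for the trajectory $\hat y$ of any admissible controller under that sequence,
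$$\frac1T\sum_{t=0}^{T-1}\big(L(y(t))-L(\hat y(t))\big)\le\delta\varepsilon+\frac KN+\frac KT.$$

**Proof.** By Dini's theorem, $\varphi(\xi)\to p^\top\xi$ uniformly on the unit sphere as $\eta\to0$. We can therefore choose $\eta$, and then $\rho_2$ and $\varepsilon_0$, so that the middle term of (25) is at most $p^\top E(w-w^\star)+\delta\varepsilon/2$. The proof of Theorem 2 then gives
$$\sum_{t<T}L(y(t))\le\sum_{t<T}p^\top E(w(t)-w^\star)+T(\delta\varepsilon/2+K/N)+K.$$

The derivative $\partial_w(\lambda^\star\circ f)$ is Lipschitz continuous on compact sets, and its value at $(y^\star,w^\star)$ tends to $-p^\top E$ as $\varepsilon\to0$. Hence (13) implies
$$L(\hat y)\ge\lambda^\star(\hat x^+)-\lambda^\star(\hat x)+p^\top E(w-w^\star)+c_1|\hat y-y^\star|^2-K\varepsilon|\hat y-y^\star|-o(\varepsilon).$$
For small $\varepsilon$, the last three terms sum to at least $-\delta\varepsilon/2$. Summing over $t$ and subtracting proves the claim. ∎

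## 5. Example

Consider the scalar problem
$$x^+=-ax+u+w,\qquad\mathbb W=[-1,1],\qquad L(x,u)=x+bu+x^2,$$
with $a>0$, $b>-1/(1+a)$, and the constraints $u\ge0$ and $-1\le x^+\le3a$. Let $\mathbb X=[-2,3a+1]$, and let $\mathbb U$ be a sufficiently large symmetric interval. Then $y_s=0$, the constraint $u\ge0$ is active, and
$$p=\frac1{1+a},\qquad\mu=b+p,\qquad L(x,u)=p(x-x^+)+pw+\mu u+x^2. \tag{35}$$
The last identity gives (6) with $\lambda(x)=-px$. The feedback $u=\max\{ax,0\}$ steers the undisturbed system to zero in two steps. On $\mathbb Z_0$, the upper bound on $x^+$ is never active together with another constraint. Thus Assumptions 1–5 hold. For small $\varepsilon$, the optimal steady states have $u=0$, and
$$\bar\ell_\varepsilon=p\varepsilon+p^2\varepsilon^2.$$

*The threshold.* For $a<1$, we have $R=0$ and $\sigma=-2p<0$. For $a\ge1$, every sequence in $\mathcal T(\xi)$ satisfies
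$$\xi=\sum_{k\ge0}(-1)^ka^{-k-1}\nu_k,\qquad\nu_k\ge0.$$
Hence $R(\xi)=\mu a\xi$ for $\xi\ge0$ and $R(\xi)=\mu a^2|\xi|$ for $\xi\le0$. It follows that $\sigma$ has the sign of $\mu a^2-p$. For instance, let $a=2$ and let $\varepsilon$ be small. Steady-state operation is then min–max optimal if $-1/3<b<-1/4$, and it is not if $b>-1/4$. The nominal problem is strictly dissipative on both sides of this threshold, with the same storage function.

*The ROSS bound.* Let $a<1$ and $b=0$. For any tube feedback, linear or not, the tube around the ROSS is a compact robustly invariant set. Its extreme points $\underline x,\bar x$ satisfy $\bar x-\underline x\ge2\varepsilon$ and $\bar x\ge-a\underline x+\varepsilon$. Therefore $\bar x\ge(1+2a)p\varepsilon$. The worst-case bound of Schwenkel et al. (2019, Corollary 1) is thus at least $(1+2a)p\varepsilon$ for every tube, whereas the true optimum is $p\varepsilon+p^2\varepsilon^2$.

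*The real cost of a linear tube.* Let $a\ge1$ and $\mu a^2<p$. Consider a rigid tube with $u=\bar u+ke$, where $e$ is the deviation from a nominal state that is propagated by the model. A bounded tube requires $|k-a|<1$, and the tightening forces
$$\bar u\ge\frac{k\varepsilon}{1-|k-a|}\ge a\varepsilon.$$
Under $w\equiv\varepsilon$, the error eventually stays positive. By (35), the real average cost is then at least $(p+\mu a)\varepsilon$, for every gain and every horizon. The scheme (12) guarantees $p\varepsilon+p^2\varepsilon^2+K/N$ against all disturbances.

*The borderline case.* Drop the constraint $u\ge0$ and take the tracking cost $L=x^2+u^2$. Then $\sigma=0$ and $\bar\ell_\varepsilon=\varepsilon^2/(1+(1+a)^2)$. The disturbance can force $|x^+|\ge\varepsilon$ at every step, so $\mathcal J_\varepsilon^\star\ge\varepsilon^2>\bar\ell_\varepsilon$. The condition $\sigma<0$ in Theorem 1(i) therefore cannot be relaxed to $\sigma\le0$.

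## 6. Conclusion

We considered small polytopic disturbances around a nondegenerate, stabilizable, strictly dissipative steady state. If $\sigma<0$, the best worst-case average cost over all causal controllers is the value of a static max–min problem. If $\sigma>0$ and the dynamics and constraints are affine, it is strictly larger. In the first case, with regular and control invariant constraints and a reachable steady state, economic MPC without terminal conditions attains the optimum up to $O(1/N)$, and one predicted trajectory suffices.

The proofs do not provide a practical estimate of $\varepsilon_0$. They also do not cover non-polytopic disturbance sets or the converse for nonlinear dynamics and constraints.
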